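# VARIATIONAL (SEMI-) STRICT QUASIMONOTONICITY BEYOND THE CONTINUOUS CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the subdifferential of a lower semicontinuous function on a Banach space is variationally semistrictly quasimonotone if and only if the function is quasiconvex and all its local minimizers are global. We also determine the lower semicontinuous functions whose subdifferential is variationally strictly quasimonotone. This holds for the Clarke–Rockafellar subdifferential and for every smaller local subdifferential with the mean value property. For continuous functions one recovers the characterizations of (semi-) strict quasiconvexity due to Daniilidis and García Ramos. We then show that, in dimension at least two, no property of the subdifferential characterizes semistrict quasiconvexity itself among lower semicontinuous functions. For functions that are continuous on a closed convex domain with nonempty interior, such a characterization exists exactly when the boundary of the domain contains no segment.

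## 1. Introduction

Convexity of the sublevel sets of a function can be read from its subdifferential: a lower semicontinuous function on a Banach space is quasiconvex precisely when its Clarke–Rockafellar subdifferential is quasimonotone (see [15], [3], [2], for example). Optimization and consumer theory often require the stronger properties of semistrict or strict quasiconvexity, which exclude nonglobal local minima (see [6]). It is natural to ask whether these can be read from the subdifferential in the same generality.

Positive answers were given by Hadjisavvas and Schaible [14] for differentiable functions and by Daniilidis and Hadjisavvas [11] for locally Lipschitz functions. For continuous functions, Aussel and Daniilidis [5] obtained a characterization through normal cones to sublevel sets, and Hadjisavvas [13] a partial result through subdifferentials. Daniilidis and García Ramos [10] then settled the continuous case by introducing variational semistrict and variational strict quasimonotonicity. To our knowledge, theirs is the most general subdifferential characterization of the two classes so far. It covers neither discontinuous functions nor functions restricted to a closed constraint set.

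In this work we treat the lower semicontinuous case. We first identify the functions that the two variational notions describe when continuity is dropped. Variational semistrict quasimonotonicity corresponds to the *neatly quasiconvex* functions of [1], that is, the quasiconvex functions whose local minimizers are global. Variational strict quasimonotonicity corresponds to a form of strict quasiconvexity that is stable under perturbation of the intermediate point. For continuous functions these are the usual two classes, so the characterizations of [10] follow.

We then show that the change of class cannot be avoided by a better definition on the operator side. There are two continuous functions on a closed half-plane which have the same subdifferential at every point, although one is strictly quasiconvex and the other is not even semistrictly quasiconvex. The construction also determines the closed convex domains with nonempty interior on which the semistrict quasiconvexity of continuous functions has a subdifferential characterization.

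Section 2 contains the definitions and a discussion of the closest earlier results. In Section 3 we prove the two characterizations (Theorems 5 and 7). The last part of that section contains the impossibility result (Theorem 10) and its consequences.

## 2. Notation and basic definitions

Let $X$ be a real Banach space with dual $X^*$. We write $[x,y]$, $[x,y[$, $]x,y]$ and $]x,y[$ for segments, $B(x,r)$ for open balls, and $\operatorname{cl}$ and $\operatorname{int}$ for closure and interior. A set $A\subset X$ is *rotund* if $]x,y[\,\subset\operatorname{int}A$ for all distinct $x,y\in A$. Open convex sets are rotund. A closed convex set with nonempty interior is rotund if and only if its boundary contains no nontrivial segment.

All functions $f:X\to\mathbb R\cup\{+\infty\}$ are assumed to have a nonempty domain $\operatorname{dom}f=\{x:f(x)<+\infty\}$. Sublevel sets are denoted by $[f\le\lambda]$ and $[f<\lambda]$, and the upper semicontinuous envelope by
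$$\bar f(x):=\inf_{r>0}\ \sup_{u\in B(x,r)}f(u).$$
For $f$ lower semicontinuous and $x\in\operatorname{dom}f$, the Clarke–Rockafellar derivative and subdifferential (see [9]) are
$$f^\uparrow(x,u)=\sup_{\delta>0}\ \limsup_{y\to_f x,\ h\searrow0}\ \inf_{v\in B(u,\delta)}\frac{f(y+hv)-f(y)}h,$$
$$\partial^\uparrow f(x)=\{x^*\in X^*:\langle x^*,u\rangle\le f^\uparrow(x,u)\text{ for all }u\in X\}.$$
Here $y\to_fx$ stands for $(y,f(y))\to(x,f(x))$. Outside $\operatorname{dom}f$ the subdifferential is empty.

The function $f$ is called:

- *quasiconvex*, if its sublevel sets are convex;
- *semistrictly quasiconvex*, if it is quasiconvex and $f(x)<f(y)<+\infty$ implies $f(z)<f(y)$ for all $z\in\,]x,y[$;
- *strictly quasiconvex*, if $f(z)<\max\{f(x),f(y)\}$ for all distinct $x,y\in\operatorname{dom}f$ and all $z\in\,]x,y[$;
- *neatly quasiconvex*, if it is quasiconvex and every local minimizer in $\operatorname{dom}f$ is global, that is,
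$$\inf f<f(y)<+\infty\ \Longrightarrow\ y\in\operatorname{cl}[f<f(y)].\tag{1}$$

In the second definition, quasiconvexity is automatic when $f$ is lower semicontinuous with convex domain (see [6]). Strict quasiconvexity implies semistrict quasiconvexity, which implies neat quasiconvexity. The last two notions agree for continuous functions, but not for lower semicontinuous ones (see [6], [1]).

Given an operator $T:X\rightrightarrows X^*$ and $x,y\in X$, set
$$P_T(y):=\{u\in X:\exists u^*\in T(u),\ \langle u^*,y-u\rangle>0\},\qquad D_T(x,y):=\,]x,y[\,\cap\operatorname{cl}P_T(y).$$
Note that $u\in P_T(y)$ implies $u\in P_T(y')$ for all $y'$ in a neighborhood of $]u,y]$. The operator $T$ is called:

- *quasimonotone* on a set $A$, if there are no $x,y\in A$ with $x\in P_T(y)$ and $y\in P_T(x)$;
- *variationally semistrictly quasimonotone* on $A$, if it is quasimonotone on $A$ and for all $x,y\in A$
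$$x\in P_T(y)\ \Longrightarrow\ D_T(x,y)\,\cap\,\Big]\frac{x+y}2,y\Big]\ne\emptyset;\tag{2}$$
- *variationally strictly quasimonotone* on $A$, if it is quasimonotone on $A$ and for all distinct $x_1,x_2\in A$ there are $z\in\,]x_1,x_2[$, $\delta>0$ and $i\in\{1,2\}$ such that
$$D_T(z',x_i)\ne\emptyset\quad\text{for all }z'\in B(z,\delta).\tag{3}$$

The last two notions come from [10, Definition 2], and the following result is our starting point.

**Theorem 1** ([10, Theorems 5 and 7]). *A continuous function $f:X\to\mathbb R\cup\{+\infty\}$ with convex domain is semistrictly (respectively, strictly) quasiconvex if and only if $\partial^\uparrow f$ is variationally semistrictly (respectively, strictly) quasimonotone on $\operatorname{dom}f$.*

Continuity is understood here on the whole of $X$, so that $\operatorname{dom}f$ is open. We shall see that continuity relative to the domain would not suffice.

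For lower semicontinuous functions, the closest result we know is due to De Pascale and Pegon [12]. In finite dimensions, they identify the maximal cyclically quasimonotone operators with the normal cone operators of the lower semicontinuous quasiconvex functions whose local minimizers are strict global minimizers. Theorem 5 below concerns a related class of functions, but deals with subdifferentials and holds in every Banach space.

It is well known that first-order data need not determine a function up to a constant (see [18], [8]), nor even determine the sublevel sets of a quasiconvex function (see [16], [12]). We need more, since our two functions must belong to different convexity classes, and by Theorem 1 no continuous example on an open convex set can do this. We borrow the classical device of adding a Cantor function where the derivative is infinite (Ruziewicz [18]), together with its geometric form, in which distinct families of curves share a tangent field (Mas-Colell [16], Bonatti and Franks [7]). The additional step is to keep the sublevel sets convex while all the gaps of the Cantor set close up at the boundary of the domain.

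## 3. Main results

We shall work with the following class of subdifferentials, in the spirit of [4] and [2].

**Definition 2.** An *admissible subdifferential* on $X$ assigns to each lower semicontinuous $f:X\to\mathbb R\cup\{+\infty\}$ an operator $\partial f:X\rightrightarrows X^*$, in such a way that:

- (A1) $\partial f(x)\subset\partial^\uparrow f(x)$ for all $x$;
- (A2) $\partial f(x)=\partial g(x)$ whenever $f=g+\text{const}$ near $x$;
- (A3) if $f(a)<f(b)\le+\infty$, there exist $c\in[a,b[$, $c_n\to c$ and $c_n^*\in\partial f(c_n)$ with $\langle c_n^*,b-c_n\rangle>0$ and $\langle c_n^*,b-a\rangle>0$ for all $n$.

**Remark 3.** Property (A3) is a weak form of the approximate mean value theorem ([19], [4], [17, Theorem 3.49]). The case $f(b)=+\infty$ reduces to the finite case by changing the value at $b$ to $f(a)+1$ and using (A2). Thus $\partial^\uparrow$ is admissible on every Banach space. So are the Fréchet and limiting subdifferentials on Asplund spaces, and the proximal subdifferential on Hilbert spaces.

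The next lemma collects standard facts. Part (c) is the classical theorem of [15], [3], [2]. We give the usual argument to show that (A1) and (A3) suffice.

**Lemma 4.** *Let $f$ be lower semicontinuous, let $\partial$ be admissible and set $T=\partial f$.*

(a) *If $f(a)<f(b)$ and $b\in\,]a,y]$, then $[a,b[$ meets $\operatorname{cl}P_T(y)$.*

(b) *If $f$ is quasiconvex, then $P_T(y)\subset\operatorname{cl}[f<f(y)]\subset[f\le f(y)]$ for every $y\in X$.*

(c) *The quasiconvexity of $f$, the quasimonotonicity of $T$ on $\operatorname{dom}f$, and the condition*
$$y\in\operatorname{dom}f,\ x\in P_T(y)\ \Longrightarrow\ [x,y]\subset[f\le f(y)]\tag{4}$$
*are equivalent.*

**Proof.** (a) Write $y=b+\theta(b-a)$ with $\theta\ge0$. The points $c_n$ given by (A3) then belong to $P_T(y)$.

(b) Let $x\in\operatorname{dom}f$ lie outside $\operatorname{cl}[f<f(y)]$. For $u$ near $x$ we have $f(u)\ge f(y)$, so $f(u+h(y-u))\le f(u)$ for $h\in[0,1]$. Since $y-u\to y-x$ as $u\to x$, this gives $f^\uparrow(x,y-x)\le0$. By (A1), $x\notin P_T(y)$. The second inclusion follows from lower semicontinuity.

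(c) Let $f$ be quasiconvex and $x\in P_T(y)$. For $y'$ near $y$ we have $x\in P_T(y')$, so $f(y')\ge f(x)$ by (b). Hence $y\notin P_T(x)$, again by (b). Thus $T$ is quasimonotone.

Let $T$ be quasimonotone and $x\in P_T(y)$, and suppose $f(z)>f(y)$ for some $z\in[x,y[$. By (a), $[y,z[$ meets $\operatorname{cl}P_T(x)$. A point $y'\in P_T(x)$ close enough to a point of this intersection satisfies $x\in P_T(y')$, a contradiction. Thus (4) holds.

Finally, assume (4) and suppose $f(z)>\max\{f(x),f(y)\}$ with $z\in\,]x,y[$. By (a), some sequence $c_n\in P_T(y)$ converges to a point of $[x,z[$. Then $z$ is a limit of points of $[c_n,y]$. By (4) it lies in the closed set $[f\le f(y)]$, a contradiction. $\square$

We can now state the first main result. Neither continuity of $f$ nor convexity of its domain is assumed.

**Theorem 5.** *Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, let $\partial$ be admissible and set $T=\partial f$. The following assertions are equivalent:*

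(i) *$f$ is neatly quasiconvex;*

(ii) *for all $x,y\in\operatorname{dom}f$ and $x^*\in\partial f(x)$,*
$$\langle x^*,y-x\rangle>0\ \Longrightarrow\ [x,y]\subset\operatorname{cl}[f<f(y)];$$

(iii) *$\partial f$ is variationally semistrictly quasimonotone on $\operatorname{dom}f$;*

(iv) *$\partial f$ is quasimonotone on $\operatorname{dom}f$, and for all $x,y\in\operatorname{dom}f$ and $x^*\in\partial f(x)$,*
$$\langle x^*,y-x\rangle>0\ \Longrightarrow\ D_T(x,y)=\,]x,y[.$$

**Proof.** (i)⟹(iv). Quasimonotonicity follows from Lemma 4(c). Let $y\in\operatorname{dom}f$, $x\in P_T(y)$ and $z\in\,]x,y[$, and suppose that $z\notin\operatorname{cl}P_T(y)$. The function $f$ may be constant on $[x,y]$ around $z$, so we apply the mean value property on nearby segments instead.

Choose $r>0$ such that the ball $B=B(z,r)$ misses $\operatorname{cl}P_T(y)$ and $x\in P_T(u)$ for all $u\in B$. Since $x\in P_T(z)$, Lemma 4(b) shows that $[f<f(z)]$ is nonempty. Also $f(z)<+\infty$ by quasiconvexity. By (1) there is a vector $d$ with $\|d\|<r$ and $f(z+d)<f(z)$. The set
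$$S:=[f\le f(z+d)]$$
is closed and convex, and $z\notin S$. It contains $z+d$, and it contains $x$ by Lemma 4(b).

Choose $w\in\,]x,z[$ with $\|w-z\|+\|d\|<r$, and write
$$w=x+\alpha(z-x),\qquad z=y+\beta(w-y),\qquad\alpha,\beta\in\,]0,1[.$$
We claim that
$$z+k\in S,\ \|k\|\le\|d\|\ \Longrightarrow\ z+\alpha\beta k\in S.\tag{5}$$
To see this, move from $z+k$ first towards $x$ and then towards $y$, by setting
$$a:=x+\alpha(z+k-x)=w+\alpha k,\qquad b:=y+\beta(a-y)=z+\alpha\beta k.$$
Both points lie in $B$, and $a\in S$ by convexity. If $f(a)<f(b)$, Lemma 4(a) would give a point of $\operatorname{cl}P_T(y)$ in $[a,b[\,\subset B$. Hence $f(b)\le f(a)$, which proves (5).

By induction, $z+(\alpha\beta)^nd\in S$ for all $n$. Since $S$ is closed, we obtain $z\in S$, a contradiction.

(iv)⟹(iii). This is immediate from (2).

(iii)⟹(ii). By Lemma 4(c), $f$ is quasiconvex. Let $y\in\operatorname{dom}f$ and $x\in P_T(y)$, and let $\eta<+\infty$ be the distance from $y$ to $P_T(y)$. Every $u\in P_T(y)$ lies in $\operatorname{dom}f$, so (2) gives $\eta\le\frac12\|u-y\|$. Thus $\eta\le\eta/2$, and $\eta=0$. Both $x$ and $y$ therefore belong to $\operatorname{cl}P_T(y)$. By Lemma 4(b) they belong to $\operatorname{cl}[f<f(y)]$, which is convex.

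(ii)⟹(i). Assertion (ii) implies (4), so $f$ is quasiconvex. If $\inf f<f(y)<+\infty$, then Lemma 4(a) with $b=y$ shows that $P_T(y)\neq\emptyset$. Now (ii) yields (1). $\square$

The next lemma is a pointwise version of the known fact that continuous neatly quasiconvex functions are semistrictly quasiconvex (see [6], [10, Proposition 4]).

**Lemma 6.** *Let $f$ be neatly quasiconvex and let $\lambda\in\mathbb R$. If $\bar f(x)<\lambda$ and $f(y)\le\lambda$, then $\bar f((1-\theta)x+\theta y)<\lambda$ for all $\theta\in[0,1[$.*

**Proof.** Choose $r>0$ and $\lambda'<\lambda$ with $f\le\lambda'$ on $B(x,r)$. We have $y\in\operatorname{cl}[f<\lambda]$: this is trivial if $f(y)<\lambda$, and follows from (1) otherwise. Pick $y'$ with $f(y')<\lambda$ and $\theta\|y'-y\|<(1-\theta)r$. The open ball $(1-\theta)B(x,r)+\theta y'$ contains $(1-\theta)x+\theta y$, and on this ball $f\le\max\{\lambda',f(y')\}<\lambda$. $\square$

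We turn to the strict case.

**Theorem 7.** *Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and let $\partial$ be admissible. The following assertions are equivalent:*

(i) *$\bar f(z)<\max\{f(x_1),f(x_2)\}$ for all distinct $x_1,x_2\in\operatorname{dom}f$ and all $z\in\,]x_1,x_2[$;*

(ii) *$\partial f$ is variationally strictly quasimonotone on $\operatorname{dom}f$.*

**Proof.** Set $T=\partial f$.

(i)⟹(ii). Since $f\le\bar f$, the function $f$ is quasiconvex and $T$ is quasimonotone. Given distinct $x_1,x_2\in\operatorname{dom}f$, let $z$ be their midpoint. By (i) there are $i$ and $\delta>0$ such that $f<f(x_i)$ on $B(z,\delta)$. For $z'\in B(z,\delta)$, choose $a\in\,]z',x_i[\,\cap B(z,\delta)$. Lemma 4(a) gives a point of $\operatorname{cl}P_T(x_i)$ in $[a,x_i[$, which proves (3).

(ii)⟹(i). By Lemma 4(c), $f$ is quasiconvex. We first verify (2), following [10, Remark 3]. Let $y\in\operatorname{dom}f$, $x\in P_T(y)$ and $w=(x+y)/2$. By (3), applied to $w$ and $y$, some $u\in\,]w,y[$ lies in $\operatorname{cl}P_T(y)$ or in $\operatorname{cl}P_T(w)$. In the second case, take $u_n\to u$ and $u_n^*\in T(u_n)$ with $\langle u_n^*,w-u_n\rangle>0$. For large $n$ we have $x\in P_T(u_n)$, so quasimonotonicity gives $\langle u_n^*,u_n-x\rangle\ge0$. Since $y-u_n=2(w-u_n)+(u_n-x)$, we again find $u\in\operatorname{cl}P_T(y)$. Thus (2) holds, and $f$ is neatly quasiconvex by Theorem 5.

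Now let $x_1,x_2\in\operatorname{dom}f$ be distinct, and put $\lambda=\max\{f(x_1),f(x_2)\}$ and $S=[f\le\lambda]$. We claim that
$$[f<\lambda]\ne\emptyset\quad\text{and}\quad]x_1,x_2[\,\subset\operatorname{int}S.\tag{6}$$
Take $z,\delta,i$ as in (3), with $\delta<\|z-x_i\|$. By Lemma 4(b),
$$]z',x_i[\ \text{ meets }\ \operatorname{cl}[f<\lambda]\subset S\quad\text{for every }z'\in B(z,\delta).\tag{7}$$
This gives the first part of (6). Since $S$ is convex and contains $x_i$, it also shows that the closed sets $x_i+n(S-x_i)$, $n\ge1$, cover $B(z,\delta)$. By Baire's theorem, $\operatorname{int}S\ne\emptyset$.

Suppose that the segment $[x_1,x_2]\subset S$ misses $\operatorname{int}S$. Separation gives $p\in X^*\setminus\{0\}$ and $\beta\in\mathbb R$ with $p\le\beta$ on $S$ and $p=\beta$ on $[x_1,x_2]$. Any $z'\in B(z,\delta)$ with $\langle p,z'\rangle>\beta$ then contradicts (7). Hence $[x_1,x_2]$ meets $\operatorname{int}S$, and (6) follows by convexity.

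By (1) and (6), one of $x_1,x_2$ lies in the closure of $[f<\lambda]$ but not in this set. So $[f<\lambda]$ contains two distinct points. Applying (6) to them, we see that their midpoint $v$ satisfies $\bar f(v)<\lambda$. For any $u\in\,]x_1,x_2[$ and small $\varepsilon>0$, the point $y=u+\varepsilon(u-v)$ belongs to $S$ by (6). Lemma 6, applied to $v$ and $y$ with $\theta=1/(1+\varepsilon)$, gives $\bar f(u)<\lambda$. $\square$

Theorem 1 is the special case of the next statement in which the domain is open and $\partial=\partial^\uparrow$.

**Corollary 8.** *Let $\partial$ be admissible and let $f$ be lower semicontinuous. Assume that $\operatorname{dom}f$ is rotund and that the restriction of $f$ to it is continuous. Then $f$ is semistrictly (respectively, strictly) quasiconvex if and only if $\partial f$ is variationally semistrictly (respectively, strictly) quasimonotone on $\operatorname{dom}f$.*

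**Proof.** For distinct $x,y\in\operatorname{dom}f$ we have $\bar f=f$ on $]x,y[$, so the strict case follows from Theorem 7. By Theorem 5, it remains to show that neat quasiconvexity implies semistrict quasiconvexity. Let $f(x)<f(y)<+\infty$ and $z\in\,]x,y[$. By continuity there is $x'\in\,]x,z[$ with $\bar f(x')=f(x')<f(y)$. Lemma 6 then gives $f(z)<f(y)$. $\square$

Our remaining aim is to show that semistrict quasiconvexity cannot take the place of (i) in Theorem 5, whatever property of $\partial f$ replaces (iii). We first construct quasiconvex functions on the half-plane
$$H:=\mathbb R\times[0,+\infty[$$
which all have the same subdifferential, and whose boundary values form an arbitrary continuous nondecreasing function.

**Proposition 9.** *There exist a closed set $\Sigma$ with $\mathbb R\times\{0\}\subset\Sigma\subset H$ and continuous functions $m:H\to\mathbb R$ and $f_0:H\to\,]-\infty,0]$ such that $m$ is locally constant on $H\setminus\Sigma$,*
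$$m(s,0)=s,\qquad f_0(s,0)=0\qquad(s\in\mathbb R),$$
*and, for every continuous nondecreasing $\varphi:\mathbb R\to\mathbb R$, the function $f_\varphi:=f_0+\varphi\circ m$ has the following properties.*

(a) *If $p\in\Sigma$ and $p_0=(s_0,t_0)$ satisfies $s_0<m(p)$ and $t_0>0$, then*
$$\lim_{q\to p,\ q\in H,\ h\searrow0}\frac{f_\varphi(q+h(p_0-q))-f_\varphi(q)}h=-\infty.$$

(b) *$f_\varphi$ is quasiconvex, and nondecreasing in the first variable.*

(c) *If $\varphi$ is strictly increasing, then $f_\varphi$ is strictly quasiconvex, and strictly increasing in the first variable.*

**Proof.** *Step 1: smoothing the Cantor function.* Let $C$ be the union of the integer translates of the middle-third Cantor set. Let $\mu$ be the Cantor function, extended to $\mathbb R$ by $\mu(\xi+1)=\mu(\xi)+1$. It is continuous, nondecreasing and locally constant outside $C$, and $|\mu(\xi)-\xi|\le1$.

For $n\ge0$, the *intervals of rank $n$* are the $2^n$ closed intervals of length $3^{-n}$ left at stage $n$ of the Cantor construction, together with their integer translates. The function $\mu$ increases by $2^{-n}$ on each of them. The open middle thirds of the intervals of all ranks make up $\mathbb R\setminus C$.

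Fix $\sigma\in C^\infty(\mathbb R)$ with $\sigma=0$ on $]-\infty,\frac13]$, $\sigma=1$ on $[\frac23,+\infty[$, and $\sigma'>0$ in between. On each interval $[\alpha,\alpha+3^{-n}]$ of rank $n$, put
$$\mu_n(\xi)=\mu(\alpha)+2^{-n}\sigma(3^n(\xi-\alpha)),$$
and put $\mu_n=\mu$ elsewhere. Then $\mu_n$ is smooth and nondecreasing, and $|\mu_n-\mu|\le2^{-n}$. Its derivative is positive exactly on the open middle thirds of the intervals of rank $n$. The functions $\nu_n:=\mu_n+4\cdot2^{-n}$ satisfy
$$3\cdot2^{-n}\le\nu_n-\mu\le5\cdot2^{-n},$$
and hence $\nu_{n+1}<\nu_n$. Define
$$G(\rho,\xi):=e^{-\tau}\sum_{n\ge0}\frac{\tau^n}{n!}\,\nu_n(\xi),\qquad\text{where }\tau=e^{-\rho}.$$
For each $k\ge1$ we have $\sup|\nu_n^{(k)}|=O(3^{kn})$. So the series can be differentiated term by term, and $G\in C^\infty(\mathbb R^2)$. We obtain $G(\rho,\xi+1)=G(\rho,\xi)+1$ and
$$G_\rho=\tau e^{-\tau}\sum_{n\ge0}\frac{\tau^n}{n!}(\nu_n-\nu_{n+1})>0,\qquad G_\xi\ge0,\qquad G_\xi(\rho,\xi)=0\iff\xi\in C,\tag{8}$$
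$$0<G(\rho,\xi)-\mu(\xi)\le5e^{-\tau/2}.\tag{9}$$
Since $C$ has empty interior, each $G(\rho,\cdot)$ is a strictly increasing bijection of $\mathbb R$.

*Step 2: coordinates on the half-plane.* Let $L$ denote differentiation in the direction $(1,1)$, so that $LG=G_\rho+G_\xi>0$. The functions $G_{\rho\rho}/G_\rho$ and $L^2G/LG$ are continuous, and periodic in $\xi$. Hence there is a smooth function $\Lambda:\mathbb R\to[2,+\infty[$ such that both are less than $\Lambda(\rho)$ at every point $(\rho,\xi)$. Set
$$\psi(\rho):=\int_{-\infty}^\rho\exp\Big(\int_0^r\Lambda\Big)\,dr.$$
Then $\psi''=\Lambda\psi'$, with $0<\psi'(r)\le e^{2r}$ for $r\le0$ and $\psi'(r)\ge1$ for $r\ge0$. So $\psi$ is an increasing diffeomorphism of $\mathbb R$ onto $]0,+\infty[$.

If a smooth function $k$ satisfies $k''<\Lambda k'$, then $k'/\psi'$ is strictly decreasing, so $k\circ\psi^{-1}$ is strictly concave. Consequently, for all $\xi,c\in\mathbb R$, the functions
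$$\Gamma(t,\xi):=G(\psi^{-1}(t),\xi),\qquad\gamma_c(t):=G(\psi^{-1}(t),\psi^{-1}(t)+c)$$
are strictly concave in $t>0$.

The map $\Theta(\rho,\xi):=(G(\rho,\xi),\psi(\rho))$ is a continuous bijection of $\mathbb R^2$ onto $\operatorname{int}H$. By invariance of domain it is a homeomorphism. Define
$$\Sigma:=(\mathbb R\times\{0\})\cup\Theta(\mathbb R\times C),\qquad m(\Theta(\rho,\xi)):=\mu(\xi),\qquad f_0(\Theta(\rho,\xi)):=-e^{\rho-\xi}.$$
The set $\Sigma$ is closed, and $m$ is locally constant on $H\setminus\Sigma$. If $(s,t)=\Theta(\rho,\xi)$, then (9) gives
$$|m(s,t)-s|\le5e^{-\tau/2},\qquad s-6\le\xi\le s+1.$$
As $t\searrow0$ we have $\rho\to-\infty$ and $\tau\to+\infty$. Hence $m$ and $f_0$ extend continuously to $H$, with the required boundary values.

For fixed $t>0$, the coordinate $\xi$ is strictly increasing in $s$. Together with $f_\varphi(s,0)=\varphi(s)$, this proves the monotonicity assertions in (b) and (c).

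*Step 3: proof of (a) on the boundary.* Let $0<t<t'\le\psi(0)$, and write $(s,t)=\Theta(\rho,\xi)$ and $(s,t')=\Theta(\rho',\xi')$. Then $\rho<\rho'\le0$, and $\xi'<\xi$ by (8). Since $\varphi\circ\mu$ is nondecreasing and $\xi\le s+1$,
$$f_\varphi(s,t')-f_\varphi(s,t)\le e^{\rho-\xi}-e^{\rho'-\xi'}\le-e^{-s-1}(e^{\rho'}-e^\rho).$$
Moreover, $t'-t\le\int_\rho^{\rho'}e^{2r}dr\le e^{\rho'}(e^{\rho'}-e^\rho)$. Therefore
$$\frac{f_\varphi(s,t')-f_\varphi(s,t)}{t'-t}\le-\exp\big(-s-1-\psi^{-1}(t')\big).\tag{10}$$
By continuity, (10) also holds for $t=0$.

Now let $p=(\bar s,0)$, so that $s_0<\bar s$. For $q=(s,t)\in H$ near $p$ we have $s_0<s$ and $t<t_0$. Monotonicity in the first variable gives
$$f_\varphi(q+h(p_0-q))\le f_\varphi(s,t'),\qquad\text{where }t'=t+h(t_0-t).$$
As $q\to p$ and $h\searrow0$, we have $(t'-t)/h\to t_0>0$ and $\psi^{-1}(t')\to-\infty$. Thus (a) follows from (10).

*Step 4: proof of (a) in the interior.* Let $p=(\bar s,\bar t)=\Theta(\bar\rho,\bar\xi)$ with $\bar\xi\in C$. By (9) and the concavity of $\Gamma(\cdot,\bar\xi)$,
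$$s_0<\mu(\bar\xi)<\Gamma(t_0,\bar\xi)\le\bar s+\Gamma_t(\bar t,\bar\xi)(t_0-\bar t).$$
So the number $\kappa:=\Gamma_t(\bar t,\bar\xi)(t_0-\bar t)-(s_0-\bar s)$ is positive. Write
$$q=(s,t)=\Theta(\rho,\xi),\qquad q'=q+h(p_0-q)=(s',t')=\Theta(\rho',\xi').$$
Then $h(s_0-s)=\Gamma(t',\xi')-\Gamma(t,\xi)$. The classical mean value theorem gives a point $\omega$ between $(t,\xi)$ and $(t',\xi')$ such that
$$\Gamma_\xi(\omega)\,\frac{\xi-\xi'}h=\Gamma_t(\omega)(t_0-t)-(s_0-s).$$
As $q\to p$ and $h\searrow0$, we have $\omega\to(\bar t,\bar\xi)$. The right-hand side tends to $\kappa$, while $0\le\Gamma_\xi(\omega)\to0$ by (8). Hence $(\xi-\xi')/h\to+\infty$. In particular, $\varphi(\mu(\xi'))\le\varphi(\mu(\xi))$ eventually. The quotient $(\rho'-\rho)/h$ stays bounded, so the convexity of the exponential gives
$$\frac{f_\varphi(q')-f_\varphi(q)}h\le-e^{\rho-\xi}\Big(\frac{\rho'-\rho}h+\frac{\xi-\xi'}h\Big)\longrightarrow-\infty.$$

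*Step 5: quasiconvexity.* The sublevel sets of $f_0$ are $H$ and the sets
$$[f_0\le-e^{-c}]=\{(s,t):t>0,\ s\le\gamma_c(t)\},\qquad c\in\mathbb R.$$
They are convex, so $f_0$ is quasiconvex. Extend every $f_\varphi$, including $f_0$, by $+\infty$ outside $H$. The extensions are lower semicontinuous.

At a point $p\in\Sigma$, (a) gives $f_\varphi^\uparrow(p,p_0-p)=-\infty$ for a suitable $p_0$, so $\partial^\uparrow f_\varphi(p)=\emptyset$. Near a point of $H\setminus\Sigma$, the difference $f_\varphi-f_0$ is constant. Thus $\partial^\uparrow f_\varphi=\partial^\uparrow f_0$ on $\mathbb R^2$. By Lemma 4(c), $f_\varphi$ is quasiconvex, which completes (b).

*Step 6: strict quasiconvexity.* A quasiconvex function that is not strictly quasiconvex is constant on some nontrivial segment of its domain. Let $\varphi$ be strictly increasing, and suppose that $f_\varphi$ is constant on such a segment $I$. Since $f_\varphi(s,0)=\varphi(s)$, we may shorten $I$ so that $I\subset\operatorname{int}H$.

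If $I\not\subset\Sigma$, then $f_0$ is constant on a nontrivial subsegment. This contradicts the strict concavity of the functions $\gamma_c$. If $I\subset\Sigma$, then $\xi$ is constant on $I$, because $C$ is totally disconnected. The constancy of $f_\varphi$ then forces $\rho$ to be constant, so $I$ is a point. This contradiction completes (c). $\square$

The example can be carried to any closed convex set having a segment in a proper exposed face.

**Theorem 10.** *Let $A\subset X$ be closed and convex. Assume that some continuous affine function $\ell$ is nonnegative on $A$, is not identically zero on $A$, and vanishes at two distinct points of $A$. Then there exist lower semicontinuous functions $f,g$ with domain $A$, whose restrictions to $A$ are continuous, such that:*

(i) *$\partial f=\partial g$ on $X$ for every $\partial$ satisfying* (A1) *and* (A2);

(ii) *$f$ is semistrictly quasiconvex, and is strictly quasiconvex if $X$ admits an equivalent strictly convex norm;*

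(iii) *$g$ is not semistrictly quasiconvex.*

**Proof.** If $X$ admits an equivalent strictly convex norm, we work with that norm. Let $x_1\ne x_2$ be zeros of $\ell$ in $A$, and set
$$N(x)=\frac{2\|x-x_1\|^2}{\|x_2-x_1\|^2},\qquad\pi(x)=(N(x),\ell(x)).$$
Then $\pi(A)\subset H$. Let $\varphi_1(s)=\tanh s$ and $\varphi_2(s)=\tanh(\min\{s,1\})$. With the notation of Proposition 9, define
$$f=f_{\varphi_1}\circ\pi,\qquad g=f_{\varphi_2}\circ\pi\qquad\text{on }A,$$
and $f=g=+\infty$ elsewhere. Since $N$ is convex, $\ell$ is affine, and $f_{\varphi_j}$ is nondecreasing in the first variable, we have
$$f_{\varphi_j}\big(\pi((1-\theta)x+\theta y)\big)\le f_{\varphi_j}\big((1-\theta)\pi(x)+\theta\pi(y)\big)\tag{11}$$
for $x,y\in A$, $\theta\in[0,1]$ and $j=1,2$.

(i) Outside $A$ both subdifferentials are empty. Let $x\in A$ and $p=\pi(x)$. If $p\notin\Sigma$, then $f=g+\text{const}$ near $x$. If $m(p)<1$, then $f=g$ near $x$. In both cases (A2) applies.

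Suppose now that $p\in\Sigma$ and $m(p)\ge1$. Moving slightly from $x_1$ towards a point of $A$ where $\ell>0$, we find $x_0\in A$ with $N(x_0)<1$ and $\ell(x_0)>0$. By (11) and Proposition 9(a) with $p_0=\pi(x_0)$,
$$\lim_{y\to x,\ y\in A,\ h\searrow0}\frac{f(y+h(x_0-y))-f(y)}h=-\infty.$$
Since $y\to_fx$ forces $y\in A$, we obtain $f^\uparrow(x,x_0-x)=-\infty$. The same holds for $g$. By (A1), $\partial f(x)=\partial g(x)=\emptyset$.

(ii) By (11) and Proposition 9(b), $f$ is quasiconvex. Let $x,y\in A$ be distinct and let $z\in\,]x,y[$. If $\pi(x)\ne\pi(y)$, then (11) and Proposition 9(c) give $f(z)<\max\{f(x),f(y)\}$. This covers the case $f(x)<f(y)$, so $f$ is semistrictly quasiconvex. If $\pi(x)=\pi(y)$ and the norm is strictly convex, then $N(z)<N(x)$ and $\ell(z)=\ell(x)$. Hence $f(z)<f(x)$, again by Proposition 9(c).

(iii) For $\theta\in[0,1]$ we have $g(x_1+\theta(x_2-x_1))=\varphi_2(2\theta^2)$. This equals $0$ for $\theta=0$ and $\tanh1$ for all $\theta\in[1/\sqrt2,1]$. $\square$

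Corollary 8 and Theorem 10 together settle the case of closed convex domains with nonempty interior.

**Corollary 11.** *Let $\partial$ be admissible and let $A\subset X$ be closed and convex with nonempty interior. Let $\mathcal C(A)$ be the class of continuous real functions on $A$, extended by $+\infty$. The following assertions are equivalent:*

(i) *$A$ is rotund;*

(ii) *a function $f\in\mathcal C(A)$ is semistrictly quasiconvex if and only if $\partial f$ is variationally semistrictly quasimonotone on $A$;*

(iii) *whenever $f,g\in\mathcal C(A)$ satisfy $\partial f=\partial g$ and $f$ is semistrictly quasiconvex, so is $g$.*

*If $X$ admits an equivalent strictly convex norm, the same holds with "strictly" in place of "semistrictly".*

**Proof.** The implication (i)⟹(ii) is Corollary 8, and (ii)⟹(iii) is obvious. If $A$ is not rotund, some boundary point $z$ lies in $]x_1,x_2[$ for distinct $x_1,x_2\in A$. A supporting hyperplane at $z$ gives a continuous affine function $\ell$ that is nonnegative on $A$, positive on $\operatorname{int}A$, and zero at $z$. Then $\ell(x_1)=\ell(x_2)=0$, and Theorem 10 shows that (iii) fails. The strict case is identical. $\square$

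Finally, the obstruction persists if the value $+\infty$ is excluded.

**Corollary 12.** *If $\dim X\ge2$, there exist lower semicontinuous functions $f,g:X\to\mathbb R$ such that $\partial f=\partial g$ for every admissible $\partial$, while $f$ is semistrictly quasiconvex and $g$ is not.*

**Proof.** Take $\ell\in X^*\setminus\{0\}$ and $A=[\ell\ge0]$. The functions constructed in Theorem 10 are at most $1$ on $A$. Redefine both as $2-\ell$ outside $A$. They remain lower semicontinuous and quasiconvex, since the new sublevel sets are closed half-spaces.

If $f(x)<f(y)$ and $y\in A$, then $x\in A$ and Theorem 10(ii) applies. If $f(x)<f(y)$ and $y\notin A$, then $\ell>\ell(y)$ on $[x,y[$, so $f<f(y)$ there. Thus $f$ is semistrictly quasiconvex, while $g$ is not.

The two functions coincide on the open set $X\setminus A$. At points $x\in A$, the proof of Theorem 10(i) is unchanged. Indeed, $\pi(x)\notin\Sigma$ implies $x\in\operatorname{int}A$, and each of $y\to_fx$ and $y\to_gx$ still forces $y\in A$. $\square$

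The restriction on the dimension is necessary. A quasiconvex function on $\mathbb R$ that is not semistrictly quasiconvex is constant on an open interval of its domain at a nonminimal level, so it is not neatly quasiconvex. On the real line, Theorem 5 therefore characterizes semistrict quasiconvexity among all lower semicontinuous functions.
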